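\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[width=16.5cm,vscale=0.8]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rd}{\mathrm{d}}

\title{Error-Free Retrieval in Pattern-Diluted Associative Networks:\\
Thresholds and Re-entrance at Medium Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a Hebbian network of $N$ spins, storing $\alpha N^\delta$ random
patterns of density $cN^{-\gamma}$ with $0<\gamma,\delta<1$, has a state that is
stable against single spin flips and recalls some pattern without errors. All
results hold with probability tending to one. In the wedge
$3\gamma-1<\delta<1-\gamma$ there is no such state. We determine the least number
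of errors there, asymptotically for $\delta\ne\gamma$ and up to a constant factor
for $\delta=\gamma$. Strictly outside the wedge, except possibly on the line
$3\delta=1+2\gamma$, such states exist. The largest number of patterns recalled
together without errors is then $1$ for $\gamma<1/2$ and
$N^{\min(\delta,2\gamma-1)+o(1)}$ for $\gamma\ge1/2$. For $1/3<\gamma<1/2$,
error-free stable states therefore disappear and then reappear as the load grows.
They disappear on the line $\delta=3\gamma-1$ at exactly $\alpha c^3=2$, through
the satisfiability transition of random 2-SAT.
\end{abstract}

\section{Introduction}

A Hopfield network \cite{hopfield} whose patterns contain blank entries can recall
many of them at once \cite{multi}. This behaviour has been analysed by statistical
mechanics at low \cite{fast}, medium \cite{medium} and extensive load
\cite{sollich}, and more recently for networks that learn from examples
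\cite{learning} or have three-state neurons \cite{beg}. Bartolucci and Annibale
\cite{BA} studied the dynamics with $P=\alpha N^\delta$ patterns of density
$p=cN^{-\gamma}$ and distinguished three regimes. For $\delta<\gamma$ the overlaps
decouple. For $\delta=\gamma$ they proposed the zero-temperature hierarchy
$m_\mu=(1-p)^{\mu-1}$, and stressed that its leading pattern has no errors in
spite of the cross-talk. For $\delta>\gamma$ they argued that this accuracy is
lost, while a weaker hierarchical recall survives.

In this work we determine how far error-free recall can be pushed. Errors are
forced when $3\gamma-1<\delta<1-\gamma$, a wedge that cuts across all three
regimes. In particular, for $\delta=\gamma<1/2$ every stable state misses a finite
fraction of every pattern, so the proposed hierarchy fails as $N\to\infty$. This
range includes the exponents $\delta=\gamma=1/4$ simulated in \cite{BA}. The wedge
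cannot be enlarged to a bigger open set: we construct error-free stable states on
both sides of it, apart from one line of exponents. They exist even when the
interference diverges.

For undiluted patterns, the corresponding questions lead to the classical results
on perfect storage \cite{mceliece} and to lower bounds on the error at local minima
\cite{loukianova}. Exact storage has also been studied rigorously for sparse
patterns on $0/1$ neurons; see \cite{lowe} and references therein. In those models
a pattern specifies every neuron, so there is one candidate error-free state. Here
it specifies a vanishing fraction of the spins, and one must decide whether
\emph{any} completion is stable. We know of no earlier result on this question.
The closest work to our construction at strong interference concerns atypical
local minima: their annealed count in the Hopfield model \cite{gardner}, second
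moments for spherical spin glasses \cite{belius}, and gapped states of Ising spin
glasses with the wells that surround them \cite{dgz,mss,sellke}.

Sec.~\ref{sec:model} sets up the model and states the results.
Sec.~\ref{sec:stable} collects general properties of stable states and of the
interference noise. We treat $\delta\le\gamma$ in Sec.~\ref{sec:weak} and
$\delta>\gamma$ in Sec.~\ref{sec:strong}. Sec.~\ref{sec:concl} gives the phase
diagram and lists the cases left open.

\section{The model}\label{sec:model}

Fix $\alpha,c>0$ and $\gamma,\delta\in(0,1)$, and put
\[
P=\lfloor\alpha N^\delta\rfloor,\qquad p=cN^{-\gamma},\qquad n=Np,\qquad \lambda=Pp .
\]
The entries $\xi_i^\mu$, for $i\le N$ and $\mu\le P$, are independent. They equal
$\pm1$ with probability $p/2$ each, and vanish otherwise. Thus $n$ is the mean size
of a pattern and $\lambda$ is the mean number of patterns at a site. Let $S_\mu$ be
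the support of pattern $\mu$, let $n_\mu=|S_\mu|$, and write
$\xi_i=(\xi_i^\mu)_\mu$. For $\sigma\in\{-1,1\}^N$ set
\[
M_\mu=\sum_i\xi_i^\mu\sigma_i,\qquad m_\mu=\frac{M_\mu}{n},\qquad
e_\mu=\frac{n_\mu-|M_\mu|}{2}.
\]
The $m_\mu$ are the overlaps of \cite{BA}. The integer $e_\mu$ counts the errors on
$S_\mu$, up to the global sign of the pattern. We call $\mu$ \emph{error-free} if
$e_\mu=0$.

The couplings are $J_{ij}=\xi_i\cdot\xi_j$ and the energy is
$-|M|^2/(2N^{1-\gamma})$, where $|\cdot|$ is the Euclidean norm. A state is
\emph{stable} if no single flip lowers the energy, that is, if
\begin{equation}\label{eq:stable}
\sigma_i\sum_{j\ne i}J_{ij}\sigma_j
=\sum_{\mu:\,i\in S_\mu}\big(\sigma_i\xi_i^\mu M_\mu-1\big)\ge0
\qquad\text{for all } i .
\end{equation}
These are the fixed points of zero-temperature Glauber dynamics when a spin in zero
field is left unchanged. They include the ground states. Let $K^*$ be the largest
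number of patterns that are error-free in one stable state. We write w.h.p.\ for
``with probability tending to one as $N\to\infty$''. Error terms are uniform over
states and patterns.

\begin{theorem}[Unavoidable errors]\label{thm:errors}
Let $3\gamma-1<\delta<1-\gamma$. W.h.p.\ every stable state satisfies
\begin{itemize}
\item[(a)] $\min_\mu e_\mu=(1+o(1))\,n\lambda^2/8\to\infty$, if $\delta<\gamma$;
\item[(b)] $\min_\mu e_\mu\ge\eta n$ with $\eta=\eta(\alpha c)>0$, if $\delta=\gamma$;
\item[(c)] $\min_\mu e_\mu=(1/2+o(1))\,n$, that is $\max_\mu|m_\mu|=o(1)$, if $\delta>\gamma$.
\end{itemize}
\end{theorem}

\begin{theorem}[Error-free states]\label{thm:free}
Suppose that $\delta<3\gamma-1$ or $\delta>1-\gamma$, and that
$3\delta\ne1+2\gamma$. Define
\begin{equation}\label{eq:K}
K=\max\Big\{1,\ \min\Big(P,\Big\lfloor\frac1{Np^2\log N}\Big\rfloor\Big)\Big\}.
\end{equation}
Then w.h.p.\ $K\le K^*\le\min\big(P,\lceil5\log N/(Np^2)\rceil\big)$. In particular
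$K^*=1$ for $\gamma<1/2$, and $K^*=N^{\min(\delta,2\gamma-1)+o(1)}$ for
$\gamma\ge1/2$.
\end{theorem}

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $1/3<\gamma<1/2$ and $\delta=3\gamma-1$. W.h.p.\ $K^*=1$ if $\alpha c^3<2$, and
$K^*=0$ if $\alpha c^3>2$.
\end{theorem}

We use freely the inequalities of Chernoff, Hoeffding, Bernstein, Dudley and
Sudakov--Fernique, Gaussian and convex concentration, symmetrisation and
contraction \cite{vershynin}. The letters $C$ and $\eta$ denote positive constants
that may change between arguments. Since $n$ is a positive power of $N$, w.h.p.\
$n_\mu=(1+o(1))n$ for all $\mu$.

\section{Stable states at zero temperature}\label{sec:stable}

\subsection{Compatibility of patterns}

Patterns that are error-free together must agree, up to their global signs,
wherever their supports meet. We shall sometimes condition on the sizes $(n_\mu)$.
The supports are then independent uniform subsets, the signs remain independent and
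uniform, and
\begin{equation}\label{eq:pbar}
\Prob(\text{$k$ given entries are all non-zero})\le\bar p^{\,k},\qquad
\bar p=\max_\mu n_\mu/N=(1+o(1))p .
\end{equation}

\begin{lemma}\label{lem:compat}
(i) W.h.p.\ $K^*\le\lceil5\log N/(Np^2)\rceil$.
(ii) Select $K$ patterns, with $K$ as in \eqref{eq:K}, by a rule that depends only
on the sizes. W.h.p.\ there are spin values $\tau_i$ on the union of their supports
that make all of them error-free.
\end{lemma}

\begin{proof}
(i) Let $k=1+\lceil5\log N/(Np^2)\rceil$, so that $kp\to0$. Fix $k$ patterns and a
global sign for each. A site lies in exactly two of them, with conflicting values,
with probability $(1-o(1))k(k-1)p^2/4$. The expected number of choices without
such a site is at most $(2PN^{-5/4+o(1)})^k\to0$.

(ii) This is trivial for $K=1$. Otherwise join each selected pattern to the sites
of its support. The expected number of cycles in this graph is at most
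$\sum_{k\ge2}(KN\bar p^2)^k\to0$. On a forest the equations
$\tau_i=s_\mu\xi_i^\mu$, with $s_\mu=\pm1$, can be solved outwards from a root in
each tree.
\end{proof}

\subsection{Self-consistency equations}

For a fixed vector $m$, let $z=\xi\cdot m$, where $\xi$ is a fresh copy of a row
$\xi_i$. We write $\langle\cdot\rangle$ and $\Prob_\xi$ for averages and
probabilities over $\xi$, and put $a=\xi/\sqrt p$ and $a_i=\xi_i/\sqrt p$. The next
lemma says when the mean-field equations hold for all stable states at once.

\begin{lemma}\label{lem:self}
W.h.p.\ every stable state satisfies
\begin{align}
|m_\mu|&=\Prob_\xi(|z|\le|m_\mu|)+o(1)\ \text{ for all }\mu,
&&\text{if }\gamma+\delta<1,\label{eq:self1}\\
\big|\sqrt p\,m-\langle a\sgn z\rangle\big|&=o(1),
&&\text{if }\delta>\gamma.\label{eq:self2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:stable}, $\sigma_i\,\xi_i\cdot m>0$ whenever $\xi_i\ne0$. Fix $\mu$
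and suppose $m_\mu\ge0$; the other case is symmetric. Then $e_\mu$ counts the sites
$i\in S_\mu$ with $\sum_{\nu\ne\mu}\xi_i^\mu\xi_i^\nu m_\nu<-m_\mu$. Given
$\xi^\mu$, the vectors $(\xi_i^\mu\xi_i^\nu)_{\nu\ne\mu}$ for $i\in S_\mu$ are
independent copies of $(\xi^\nu)_{\nu\ne\mu}$. By the Vapnik--Chervonenkis
inequality \cite{dgl}, their empirical measure is accurate to within $\eta$ on all
half-spaces, except with probability $8(n_\mu+1)^Pe^{-n_\mu\eta^2/32}$. If
$\gamma+\delta<1$ then $P\log N=o(n)$, so we can sum over $\mu$ and let $\eta\to0$
slowly. Restoring the term $\nu=\mu$ changes probabilities by at most $p$. Hence
$m_\mu=1-2\Prob_\xi(z<-m_\mu)+o(1)$, which is \eqref{eq:self1}.

For \eqref{eq:self2}, note that $\sqrt p\,m=N^{-1}\sum_ia_i\sgn(a_i\cdot m)$. By
symmetrisation, the supremum over $m\in\R^P$ of the distance between this average
and its mean has expectation at most
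$2N^{-1}\E\max_\tau|\sum_i\varepsilon_i\tau_ia_i|$. Here the $\varepsilon_i$ are
random signs, and $\tau$ runs over the at most $(2N+1)^P$ vectors
$(\sgn a_i\cdot m)_i$. Let $A$ be the matrix with rows $a_i$. For fixed $\tau$ the
norm is a convex $\|A\|_{\rm op}$-Lipschitz function of $\varepsilon$, with mean at
most $(\sum_i|a_i|^2)^{1/2}$. As $\delta>\gamma$, all $|a_i|^2\le2P$ except with
superpolynomially small probability. The matrix Bernstein inequality
\cite{vershynin} and $P\log N=o(N)$ then give $\E\|A\|_{\rm op}^2=O(N)$. By convex
concentration the expectation is $O(\sqrt{P\log N/N})=o(1)$.
\end{proof}

\subsection{Noise distribution}

Let $\delta>\gamma$ and keep $d=(1+o(1))P$ of the patterns. For a unit vector
$y\in\R^d$, we compare the noise $a\cdot y$ with a Gaussian through
\[
\Delta(y)=\sqrt{2/\pi}-\langle|a\cdot y|\rangle .
\]
This depends only on the moduli $|y_\nu|$. Put
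$\Sigma=\{y:|y|=1,\ \|y\|_\infty\le2\sqrt p\}$ and $\Delta_*=\min_\Sigma\Delta$.
By \emph{the cube} we mean the set $\{\pm d^{-1/2}\}^d$.

\begin{lemma}\label{lem:noise}
For large $N$ the following hold.
\begin{itemize}
\item[(i)] $\Delta\ge0$ on the unit sphere, and $p^{-1}\sum_\nu y_\nu^4\le C\Delta(y)$ on $\Sigma$.
\item[(ii)] A uniform unit vector $y$ w.h.p.\ lies in $\Sigma$ and has $\Delta(y)\le\lambda^{-1}\log N$.
\item[(iii)] $\Delta_*=O(1/\lambda)$, and every $y\in\Sigma$ with
$\Delta(y)\le\Delta_*+o(1/\lambda)$ is within $o(1)$ of the cube.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof we may take $\lambda=dp$. As in Haagerup's work on the Khintchine
inequality \cite{haagerup}, we use
$\E|Z|=\frac2\pi\int_0^\infty(1-\E\cos tZ)t^{-2}\rd t$. Put $u_\nu=y_\nu/\sqrt p$
and $\psi(u)=u^2/2-1+\cos u$, which is comparable to $\min(u^2,u^4)$. Since
$(1-\cos u)^2\le C\psi(u)$,
\[
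\log\langle\cos(t\,a\cdot y)\rangle=\sum_\nu\log[1-p(1-\cos tu_\nu)]
\ge-\frac{t^2}2+(1-Cp)\,p\sum_\nu\psi(tu_\nu).
\]
Using $e^x\ge1+x$ we obtain
\begin{equation}\label{eq:Psi}
\Delta(y)\ge(1-Cp)\,p\sum_\nu\Psi(u_\nu),\qquad
\Psi(u)=\frac2\pi\int_0^\infty e^{-t^2/2}\psi(tu)\frac{\rd t}{t^2}.
\end{equation}
The ratio $\Psi(u)/u^4$ is positive and continuous, with limit
$c_0=(12\pi)^{-1}\int_0^\infty t^2e^{-t^2/2}\rd t$ at $u=0$. This proves (i).

Next fix $h\in(0,1]$ and let $y_\nu=Y_\nu/\sqrt d$. The $Y_\nu$ are independent
copies of a Gaussian $Y$ with mean $\sqrt{1-h^2}$ and variance $h^2$. Then
$\E\langle\cos(t\,a\cdot y)\rangle\le e^{-g(t)}$, where
$g(t)=\lambda[1-\E\cos(tY/\sqrt\lambda)]$ satisfies
\[
0\le\frac{t^2}2-g(t)\le\frac{t^4\,\E Y^4}{24\lambda},\qquad
g(t)\ge\frac{h^2}4\min(t^2,\lambda).
\]
The range $t>\sqrt\lambda$ contributes an exponentially small amount to the
integral. On the rest we use $e^{-g}-e^{-t^2/2}\le e^{-g}(t^2/2-g)$ and dominated
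convergence. Since $\E|y|\le1$,
\[
\E\big[\,|y|\,\Delta(y/|y|)\big]\le\sqrt{2/\pi}-\E\langle|a\cdot y|\rangle
\le(c_0\E Y^4+o(1))/\lambda .
\]
W.h.p.\ $|y|=1+o(1)$ and $y/|y|\in\Sigma$. Taking $h=1$ and applying Markov's
inequality gives (ii). Letting $h\to0$ gives $\Delta_*\le(c_0+o(1))/\lambda$.

Finally let $y$ be as in (iii), and let $I=\{\nu:|u_\nu|\le\lambda^{-1/4}\}$. By
(i), $p\sum_{\nu\notin I}u_\nu^2=O(\lambda^{-1/2})$. By \eqref{eq:Psi},
$\lambda p\sum_Iu_\nu^4\le1+o(1)$. The squared distance to the cube is
\[
p\sum_\nu(|u_\nu|-\lambda^{-1/2})^2\le o(1)+\frac p\lambda\sum_I(\lambda u_\nu^2-1)^2
\le o(1)+\lambda p\sum_Iu_\nu^4-2p\sum_Iu_\nu^2+1=o(1).\qedhere
\]
\end{proof}

\section{Vanishing and finite cross-talk: $\delta\le\gamma$}\label{sec:weak}

Call a site \emph{private} to a pattern if it lies in no other support. Here
$\lambda\le\alpha c$, and w.h.p.\ every pattern has $(e^{-\lambda}+o(1))n$ private
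sites.

\subsection{Error-free states below the wedge}\label{sec:below}

Assume either that $\delta<3\gamma-1$, or that we are in the case $\alpha c^3<2$ of
Theorem~\ref{thm:sharp}. We show that $K^*\ge K$ w.h.p. By \eqref{eq:K},
\begin{equation}\label{eq:subcrit}
Kp\to0,\qquad \limsup KNPp^3<2 .
\end{equation}
Condition on the sizes and select the $K$ \emph{largest} patterns. Call the others
\emph{free}. Let $S$ be the union of the selected supports, so that
$|S|\le(1+o(1))Kn=o(N)$. Condition on the selected patterns, and clamp the spins in
$S$ to the values $\tau_i$ of Lemma~\ref{lem:compat}.

\paragraph{Signs of the free patterns.}
Given signs $s_\nu$, say that a free pattern $\nu$ \emph{opposes} $i\in S$ if
$s_\nu\tau_i\xi_i^\nu=-1$. We claim that w.h.p.\ the signs can be chosen so that no
site is opposed twice. This is a 2-SAT problem, and we adapt the argument of
Chv\'atal and Reed \cite{chvatal} to its dependent clauses.

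Join $i\in S$ to a free pattern $\nu$ when $\xi_i^\nu\ne0$, and give the edge the
sign $\tau_i\xi_i^\nu$. The constraints are the implications
\[
s_\nu=-\tau_i\xi_i^\nu\ \Longrightarrow\ s_{\nu'}=\tau_i\xi_i^{\nu'}
\qquad(\nu\ne\nu'\text{ both adjacent to }i).
\]
If they have no solution, some closed chain of implications contains both values of
one variable \cite{apt}. The chain gives a periodic walk $(w_t)$ in the graph. It
enters and leaves each pattern along edges of opposite signs, and it never
backtracks. It is not the repeated traversal of a simple cycle, since each variable
would then take only one value.

Take a longest segment $w_j,\dots,w_l$ with distinct vertices. If $w_{l+1}=w_j$,
shift it by one step. The shifts cannot go on for ever, so we may assume
$w_{l+1}\ne w_j$. By maximality $w_{j-1}$ and $w_{l+1}$ lie in the segment. We thus
have a path with two distinct extra edges, joining its ends to vertices of the
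path.

Suppose the path has $k$ patterns and $k'$ sites. At least $k-2$ of the patterns
are interior, and each imposes an independent sign condition. By \eqref{eq:pbar},
the expected number of such structures is at most
\[
\sum_{k\ge1}\ \sum_{|k'-k|\le1}P^k|S|^{k'}\bar p^{\,k+k'+1}\,2^{2-k}(2k+1)^2
=O(p+\lambda p+1/P)\to0 .
\]
The series converges because $\limsup P|S|\bar p^2/2<1$, by \eqref{eq:subcrit}.
This proves the claim. Fix such signs, as a function of the entries on $S$.

\paragraph{A state with these signs.}
Among configurations equal to $\tau$ on $S$, let $\sigma$ maximise
\[
Q=\sum_{\nu\text{ free}}(s_\nu M_\nu)_+^2 .
\]
Let $Q_\nu$ be $Q$ without its $\nu$-th term. Condition on all supports and on the
entries on $S$. A maximiser of $Q_\nu$ can be chosen independently of the signs of
$\xi^\nu$ outside $S$. In that maximiser, the non-private sites outside $S$
contribute $o(n)$ to $M_\nu$, by Hoeffding's inequality. The sites in $S$
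contribute at most $|S\cap S_\nu|=o(n)$. Both bounds hold w.h.p.\ for all free
$\nu$.

Now align the private sites of $\nu$ with $s_\nu\xi^\nu$. This leaves $Q_\nu$
unchanged and gives $s_\nu M_\nu\ge\eta n$. Hence
$\max Q\ge\max Q_\nu+(\eta n)^2$. It follows that $s_\nu M_\nu(\sigma)\ge\eta n$
for every free $\nu$.

\paragraph{Stability.}
A flip outside $S$ keeps all the $s_\nu M_\nu$ positive and does not affect the
selected patterns. It therefore changes $|M|^2$ and $Q$ by the same amount, which
is not positive.

At a site $i\in S$, some selected pattern $\mu$ contributes $n_\mu-1$ to
\eqref{eq:stable}. Every other term is non-negative, except that of the opposing
pattern $\nu$, if there is one. That pattern has an error at $i$, so
$|M_\nu|\le n_\nu-2$. Its term is thus at least $1-n_\nu\ge1-n_\mu$. So $\sigma$ is
stable and $K^*\ge K$.

\subsection{Errors for $\delta<\gamma$}

Here $\lambda\to0$, so all but $o(n)$ sites of each pattern are private. In a
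stable state, \eqref{eq:stable} aligns every private site of $\nu$ with
$s_\nu\xi^\nu$, where $s_\nu=\sgn M_\nu$. Thus $|M_\nu|=(1+o(1))n$ for all $\nu$.
A site that lies in exactly three supports must therefore follow the majority of
the three values $s_\nu\xi_i^\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:errors}(a)]
Fix $\mu$ and $s\in\{-1,1\}^P$. Count the sites of $S_\mu$ that lie in exactly two
other supports and at which $\mu$ is outvoted. The count is binomial with mean
$(1+o(1))n\lambda^2/8$. Since $\delta>3\gamma-1$, we have
$n\lambda^2/P=NPp^3\to\infty$. By Chernoff's bound, w.h.p.\ the count is
$(1+o(1))n\lambda^2/8$ for all $P2^P$ pairs $(\mu,s)$. This gives the lower bound.

For the upper bound take $\mu$ with the largest $|M_\mu|$. By \eqref{eq:stable} it
has no error at a site lying in at most two supports. The number of sites of a
pattern that lie in four or more supports is binomial with mean at most
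$n\lambda^3$. It is therefore $o(n\lambda^2)$ for all patterns, w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The case $\alpha c^3<2$ follows from Sec.~\ref{sec:below} and
Lemma~\ref{lem:compat}(i). Let $\alpha c^3>2$. If $\mu$ is error-free, each site of
$S_\mu$ lying in exactly two other supports $S_\nu,S_{\nu'}$ imposes the clause
\[
s_\mu s_\nu=\xi_i^\mu\xi_i^\nu\quad\text{or}\quad s_\mu s_{\nu'}=\xi_i^\mu\xi_i^{\nu'} .
\]
These are independent uniform 2-clauses in the $P-1$ variables $s_\mu s_\nu$. With
probability $1-o(1/P)$ there are $(\alpha c^3/2+o(1))P$ of them, of which $o(P)$
are repeats. For fixed $\eta>0$, a uniform formula with at least $(1+\eta)k$
distinct 2-clauses on $k$ variables is satisfiable with probability exponentially
small in $k$ \cite{bbckw}. A union bound over $\mu$ gives $K^*=0$.
\end{proof}

\subsection{Errors for $\delta=\gamma$}

\begin{proof}[Proof of Theorem~\ref{thm:errors}(b)]
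Here $\lambda\to\alpha c$ and $\gamma<1/2$, so \eqref{eq:self1} applies. It gives
$|m_\nu|\ge\Prob_\xi(\xi=0)-o(1)=e^{-\alpha c}-o(1)$ for all $\nu$. Let
$k=\lceil3e^{\alpha c}\rceil$. If $\xi$ has exactly $k$ non-zero entries, each with
$\xi^\nu m_\nu>0$, then $z>2$. Using \eqref{eq:self1} again,
\[
|m_\mu|\le1-e^{-\alpha c}\frac{(\alpha c/2)^k}{k!}+o(1)\qquad\text{for all }\mu.\qedhere
\]
\end{proof}

\section{Strong interference: $\delta>\gamma$}\label{sec:strong}

The outcome now depends on whether a pattern has more sites than there are
patterns. If $n\gg P$, the noise on its sites is typical in every state. If
$n\ll P$, we shall find stable states in which the noise supports the pattern at
each of its sites.

\subsection{Loss of retrieval for $\gamma+\delta<1$}

Vanishing overlaps for $\delta>\gamma$ were predicted in \cite{medium}, assuming
that the recalled patterns have equal amplitudes. The proof below needs no such
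assumption.

\begin{proof}[Proof of Theorem~\ref{thm:errors}(c)]
We show that any sequence of vectors $m$ obeying \eqref{eq:self1} and
\eqref{eq:self2} has $\|m\|_\infty\to0$. Order the patterns so that
$|m_1|\ge|m_2|\ge\cdots$. Suppose that $|m_1|\to u_0>0$ along a subsequence. For a
set $A$ of patterns put $z_A=\sum_A\xi^\nu m_\nu$ and
$v_A=\langle z_A^2\rangle=p\sum_Am_\nu^2$. By \eqref{eq:self2},
\begin{equation}\label{eq:vA}
v_A=\langle z_A\sgn z\rangle+o(\sqrt{v_A}).
\end{equation}
In particular $\langle z^2\rangle\le1+o(1)$. Passing to a further subsequence, $z$
converges in law to some $Z$, and $|m_{\lceil j/p\rceil}|\to u_j\le j^{-1/2}$ for
each integer $j\ge1$. By \eqref{eq:self1},
\begin{equation}\label{eq:fixed}
\Prob(|Z|<u_j)\le u_j\le\Prob(|Z|\le u_j)\qquad(j\ge0).
\end{equation}
The characteristic function $\phi$ of $Z$ is non-negative, being a limit of the
products $\prod_\nu(1-p+p\cos tm_\nu)$.

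We claim that $\phi$ is integrable and that the continuous density $f$ of $Z$ has
$2f(0)=1$. Fourier inversion then gives $f(u)<f(0)$ for $u\ne0$. So
$\Prob(|Z|\le u_0)<u_0$, which contradicts \eqref{eq:fixed}. There are two cases.

\emph{All $u_j$ are positive.} For $u=u_j$,
\[
\frac u{2\pi}\int_\R\Big(\frac{\sin(tu/2)}{tu/2}\Big)^2\phi(t)\,\rd t
=\E\Big(1-\frac{|Z|}u\Big)_+\le\Prob(|Z|<u)\le u .
\]
As $u_j\to0$, Fatou's lemma shows that $\phi$ is integrable. Then \eqref{eq:fixed}
gives $2f(0)=1$.

\emph{Some $u_j$ vanishes.} Let $A=\{\nu\ge\lceil j/p\rceil\}$, let $B$ be its
complement, and put $s=\max_A|m_\nu|\to0$. We have
$\Prob_\xi(z_B=0)\ge e^{-j}-o(1)$, so \eqref{eq:self1} forces
$\Prob_\xi(|z_A|\le s)\to0$. Hence eventually $v_A\ge s^2/2>0$, and
$\langle z_A^4\rangle\le3v_A^2+s^2v_A\le5v_A^2$. H\"older's inequality gives
$\langle|z_A|\rangle\ge\sqrt{v_A/5}$. Since $z_B$ is symmetric and independent of
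$z_A$,
\[
\langle z_A\sgn z\rangle\ge\Prob_\xi(z_B=0)\,\langle|z_A|\rangle .
\]
By \eqref{eq:vA}, $v_A$ is bounded away from zero, and we may assume
$v_A\to v>0$. The summands of $z_A$ tend to zero uniformly. So $Z=Z_A+Z_B$, where
$Z_A$ is Gaussian of variance $v$ and independent of $Z_B$. Thus $\phi$ is
integrable. Passing to the limit in \eqref{eq:vA} and integrating by parts gives
$v=\E[Z_A\sgn Z]=2vf(0)$.
\end{proof}

\subsection{Wells of a Gaussian landscape}

The fluctuations of the energy will be described by a Gaussian process on the
sphere of overlap directions, as in the two-pattern Gaussian model of \cite{ben}.
For unit vectors $x,y\in\R^d$ and a standard Gaussian vector $g$, the covariance of
$|g\cdot x|$ and $|g\cdot y|$ is $\Gamma(x\cdot y)$, where
\[
\Gamma(q)=\frac2\pi\Big(\sqrt{1-q^2}+q\arcsin q-1\Big)=\sum_{k=2,4,\dots}\Gamma_kq^k .
\]
From $\Gamma''(q)=\frac2\pi(1-q^2)^{-1/2}$ we get $\Gamma_k\asymp k^{-5/2}$ and
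$\Gamma'(1)=1$. Let $G$ be the centred Gaussian process with covariance
$\Gamma(x\cdot y)/d$. Then $\E[G(x)-G(y)]^2\le|x-y|^2/d$. By Dudley's inequality,
for any sequence $h_d\to0$,
\begin{equation}\label{eq:dudley}
\sup_{|x-y|\le h_d}|G(x)-G(y)|\to0\quad\text{in probability as }d\to\infty .
\end{equation}
Let $\Omega$ be either the unit sphere or the cube, with uniform probability
measure $\omega$. The depth of the well at $x\in\Omega$ is
\[
W(x)=G(x)-\max\{G(y):y\in\Omega,\ r\le|y-x|\le3r\}.
\]

\begin{lemma}\label{lem:wells}
There is an absolute constant $c_1>0$ with the following property. Fix a
sufficiently large even integer $D$ and put $r=D^{-1/2}$. For any deterministic
closed sets $A\subset\Omega$ with $\omega(A)\ge e^{-c_1rd}$, we have
$\max_AW\ge c_1r^{3/2}$ with probability tending to one as $d\to\infty$.
\end{lemma}

\begin{proof}
We combine a second moment bound with concentration, in the manner of Frieze
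\cite{frieze}. Constants do not depend on $r$ unless indicated. Split
$\Gamma=\Gamma_<+\Gamma_>$ into the degrees $k<D$ and $k\ge D$. Write
$G=G_<+G_>$ with the corresponding independent parts. Then
\[
\Gamma_>(1)\asymp r^3,\qquad\Gamma_>'(1)\asymp r,\qquad\Gamma_<''(1)\asymp1/r .
\]
Let $\nabla$ be the gradient on the sphere. The vector
$V_x=\sqrt{d/\Gamma_<'(1)}\,\nabla G_<(x)$ is standard Gaussian in $x^\perp$.
Consider the probability densities
\[
\ell_x=\exp\Big(\frac{\theta d\,G_>(x)}{\sqrt{\Gamma_>(1)}}-\frac{\theta^2d}2\Big)\,
(1+t)^{(d-1)/2}e^{-t|V_x|^2/2}.
\]
Tilting by $\ell_x$ adds $\theta\,\Gamma_>(x\cdot y)/\sqrt{\Gamma_>(1)}$ to the mean
of $G(y)$, and divides the covariance of $V_x$ by $1+t$. For the cube we take $t=0$
and $\theta=1/2$. For the sphere we take $t=1/r$ and a large absolute constant
$\theta$.

\emph{Step 1: the tilt creates a well.} If $r\le|y-x|\le3r$ then
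$(x\cdot y)^D\le e^{-1/2}$. So the tilted mean of $G(x)-G(y)$ is at least
$c_2\theta r^{3/2}$, with $c_2>0$ absolute. Let $U\ge0$ be the maximum of the
centred part of $G(y)-G(x)$ over $y\in\Omega$ with $|y-x|\le3r$.

On the cube there are at most $\exp(Cdr^2\log(1/r))$ such points, and each
increment has variance at most $9r^2/d$. Hence $\E U\le Cr^2\sqrt{\log(1/r)}$.

On the sphere we claim that $\E U\le Cr^{3/2}$ under the tilt. Gaussian regression
gives
\[
G_<(y)=R(y)+\frac{\Gamma_<'(x\cdot y)}{\sqrt{d\,\Gamma_<'(1)}}\,V_x\cdot y ,
\]
with $R$ independent of $V_x$. On the cap $|y-x|\le3r$ the last term is at most
$3r|V_x|/\sqrt d$, whose tilted mean is at most $3r^{3/2}$. The process $R$ is an
orthogonal projection in $L^2$ of $\tilde R(y)=G_<(y)-\nabla G_<(x)\cdot y$. Let $v$
be a unit tangent vector at $y$, and put $q=x\cdot y$. Then $|v\cdot x|\le|x-y|$,
and
\begin{align*}
d\operatorname{Var}\partial_v\tilde R(y)
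&=2[\Gamma_<'(1)-\Gamma_<'(q)]+(v\cdot x)^2[2\Gamma_<'(q)-\Gamma_<'(1)+2q\Gamma_<''(q)]\\
&\le(1+3\Gamma_<''(1))\,|x-y|^2\le Cr .
\end{align*}
Integrating along geodesics, the increments of $R$ on the cap have $L^2$ norm at
most $C\sqrt{r/d}\,|y-y'|$. The same holds for $G_>$, since $\Gamma_>'(1)\le Cr$.
Sudakov--Fernique comparison with $C\sqrt{r/d}\;g\cdot y$ proves the claim.

With our choices of $\theta$, and $r$ small, $\E U\le c_2\theta r^{3/2}/4$ in both
cases. Put $w=c_2r^{3/2}/8$. By Markov's inequality,
\begin{equation}\label{eq:planted}
\E\big[\ell_x\mathbf 1\{W(x)\ge2w\}\big]\ge1/2 .
\end{equation}

\emph{Step 2: the second moment.} We show that
\begin{equation}\label{eq:second}
\iint\E[\ell_x\ell_y]\,\omega(\rd x)\,\omega(\rd y)\le C(r)\sqrt d .
\end{equation}
With $q=x\cdot y$, the part $G_>$ contributes a factor at most $e^{\theta^2dq^D}$.
On the cube this is at most $e^{dq^2/4}$, whose average is at most $\sqrt2$.

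On the sphere, $(V_x,V_y)$ splits into $d-1$ independent pairs of standard
Gaussians. The $d-2$ pairs orthogonal to $x$ and $y$ have correlation
$\rho=\Gamma_<'(q)/\Gamma_<'(1)$. A pair with correlation $\varrho$ contributes the
factor $[1-\varrho^2t^2/(1+t)^2]^{-1/2}$. This is at most $(1-\varrho^2)^{-1/2}$,
and also at most $\sqrt{1+t}$. The density of $q$ is at most
$\sqrt d\,(1-q^2)^{(d-3)/2}$. So the left side of \eqref{eq:second} is at most
\[
(1+t)e^{3\theta^2}\sqrt d\int_{-1}^1
\Big[\frac{1-q^2}{1-\rho^2}\,e^{2\theta^2q^D}\Big]^{(d-3)/2}\rd q .
\]
Write $\rho=\sum_{k<D}\pi_kq^{k-1}$, with probability weights
$\pi_k=k\Gamma_k/\Gamma_<'(1)$. Then $\rho^2\le q\rho=\sum_k\pi_kq^k$, and so
\[
\frac{1-\rho^2}{1-q^2}\ge\sum_{k<D}\pi_k(1+q^2+\dots+q^{k-2})
\ge1+\Big(\frac{\Gamma_<''(1)}2-1\Big)q^D\ge e^{2\theta^2q^D}.
\]
The last step holds once $r$ is so small that $\Gamma_<''(1)\ge2e^{2\theta^2}$. The
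integrand is then at most one, and \eqref{eq:second} follows.

\emph{Step 3: concentration.} Average $\ell_x$ over $x\in A$. By
\eqref{eq:planted}, \eqref{eq:second} and the Cauchy--Schwarz inequality,
\[
\Prob\big(\max_AW\ge2w\big)\ge\frac{\omega(A)^2}{4C(r)\sqrt d}.
\]
As a function of the underlying independent Gaussians, $\max_AW$ is
$3r/\sqrt d$-Lipschitz. It deviates from its mean by $w/2$ with probability at most
$2\exp(-dw^2/72r^2)$. Since $w^2/r^2=c_2^2r/64$, this is eventually smaller than the
displayed lower bound, if $c_1$ is a small absolute constant. So the mean is at
least $3w/2$, and $\max_AW\ge w$ with probability tending to one. We may take
$c_1\le c_2/8$.
\end{proof}

\subsection{Stable states correlated with a given direction}

Requiring a correlation of order $r$ with a fixed direction costs a factor
$e^{-O(r^2)d}$ in measure. Lemma~\ref{lem:wells} tolerates the much smaller factor
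$e^{-c_1rd}$. We now fix $r$ as in that lemma, with $101r\le c_1$ and $r<1/10$, and
transfer the result to the network.

\begin{lemma}\label{lem:rem}
Let $\delta>\gamma$ and $3\delta\ne1+2\gamma$. Consider $N'=(1+o(1))N$ sites and
$d=(1+o(1))P$ patterns. Let $b\in\R^d\setminus\{0\}$ be deterministic, with
\[
|b|^2=o(nP),\qquad\|b\|_\infty=o(n),\qquad\|b\|_1\ge\tfrac34\sqrt d\,|b| .
\]
Put $M(\sigma)=b+\sum_{i\le N'}\sigma_i\xi_i$. W.h.p.\ there is a $\sigma$ such that
no single flip increases $|M|$, and
\[
|M|=\big(\sqrt{2/\pi}+o(1)\big)N\sqrt p,\qquad b\cdot M\ge r\,|b|\,|M| .
\]
\end{lemma}

\begin{proof}
Put $\epsilon=\sqrt{d/N'}$ and $\hat b=b/|b|$. For unit vectors $y$ define
\[
X(y)=\frac1{\sqrt{dN'}}\sum_i\big(|a_i\cdot y|-\langle|a\cdot y|\rangle\big).
\]
Symmetrisation and contraction give $\E\sup|X|\le4$. Moreover
\begin{equation}\label{eq:F}
F(y):=\max_\sigma\frac{M(\sigma)\cdot y}{N'\sqrt p}
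=\sqrt{2/\pi}-\Delta(y)+\epsilon X(y)+o(\epsilon),
\end{equation}
where the last term is the contribution of $b$. The product $\lambda\epsilon$ is of
order $N^{(3\delta-1-2\gamma)/2}$. So one of the scales $1/\lambda$ and $\epsilon$
exceeds the other by a power of $N$.

\emph{Step 1: candidate centres.} If $3\delta>1+2\gamma$, let $\Omega$ be the sphere
and put
\[
A=A'=\{x\in\Sigma:\ \Delta(x)\le\lambda^{-1}\log N,\ x\cdot\hat b\ge4r\}.
\]
If $3\delta<1+2\gamma$, let $\Omega$ be the cube and
$A=\{x\in\Omega:x\cdot\hat b\ge4r\}$. In this case $A'$ consists of the vectors
with the signs of a point of $A$ and the moduli of a fixed minimiser of $\Delta$ on
$\Sigma$. In both cases put
$\mathcal T=\{y\in\Sigma:\Delta(y)\le\Delta_*+\epsilon\log N\}$. By
Lemma~\ref{lem:noise}:
\begin{itemize}
\item $\Delta\le\Delta_*+o(\epsilon)$ on $A'$, so that $A'\subset\mathcal T$;
\item corresponding points of $A$ and $A'$ are within $o(1)$ of each other;
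\item every point of $\mathcal T$ is within $o(1)$ of $\Omega$.
\end{itemize}

To bound $\omega(A)$, define a measure $\omega'$ under which the moduli $|x_\nu|$
have the same joint law as under $\omega$. Independently, each sign agrees with that
of $b_\nu$ with probability $(1+10r)/2$, a zero $b_\nu$ being counted as positive.
The relative entropy of $\omega'$ with respect to $\omega$ is at most $100r^2d$.
W.h.p.\ $\sum_\nu|x_\nu\hat b_\nu|\ge1/2$: the sum is at least $3/4$ on the cube,
and at least $\frac34\sqrt{2/\pi}-o(1)$ on the sphere, by concentration. Given the
moduli, $x\cdot\hat b$ then has mean at least $5r$ and variance at most
$\|x\|_\infty^2=o(1)$. With Lemma~\ref{lem:noise}(ii), this shows that
$\omega'(A)\to1$. The entropy inequality
$\omega'(A)\log(1/\omega(A))\le100r^2d+\log2$ gives
$\omega(A)\ge e^{-101r^2d}\ge e^{-c_1rd}$.

Take $N^{-2}$-nets $A_0\subset A'$ and $\mathcal T_0\subset\mathcal T$ with
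$e^{O(d\log N)}$ points. For a function $Z$ on $A_0\cup\mathcal T_0$ put
\[
\mathcal W(Z)=\max_{x\in A_0}\ \min\{Z(x)-Z(y):\ y\in\mathcal T_0,\ 3r/2\le|y-x|\le5r/2\}.
\]
The inner set is non-empty, because flipping the signs of $x$ one at a time moves it
through $\mathcal T$ in steps $o(1)$. By Lemma~\ref{lem:wells} and
\eqref{eq:dudley}, w.h.p.\ $\mathcal W(G)\ge w-o(1)$, where now $w=c_1r^{3/2}$.

\emph{Step 2: replacing $G$ by $X$.} Let $L=2\log N$. Define $\tilde X$ as $X$, with
$|\cdot|$ replaced by $\min(|\cdot|,L)$. For $y\in\Sigma$ we have
$\langle e^{|a\cdot y|}\rangle\le2e$, so
$\langle e^{(|a\cdot y|-L)_+}\rangle\le1+O(N^{-2})$. By Markov's inequality and a
union bound, w.h.p.\ $\sum_i(|a_i\cdot y|-L)_+=O(d\log N)$ at all net points. Hence
$|X-\tilde X|=O(\epsilon\log N)=o(1)$ there.

For $y\in\mathcal T$, Lemma~\ref{lem:noise} gives
$\sum_\nu\langle|a^\nu y_\nu|^3\rangle\le(p^{-1}\sum_\nu y_\nu^4)^{1/2}\le N^{-\eta}$.
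Smooth the $CL$-Lipschitz function $\min(|u|,L)\min(|u'|,L)$ at scale $h$, and
replace the entries of $a$ one by one with Gaussians. The error in its mean is
$O(Lh+Lh^{-2}N^{-\eta})$, and similarly for a single factor. The truncation changes
the Gaussian means by $O(1/N)$. Taking $h=N^{-\eta/3}$, we find uniformly on
$\mathcal T$ that
\begin{equation}\label{eq:cov}
\operatorname{Cov}(\tilde X(y),\tilde X(y'))=\operatorname{Cov}(G(y),G(y'))+O(N^{-\eta/4}/d).
\end{equation}

We now use the Slepian--Stein interpolation, as in \cite{cck}. In $\mathcal W$,
replace $\max$ by $B^{-1}\log\sum e^{B(\cdot)}$ and $\min$ by
$-B^{-1}\log\sum e^{-B(\cdot)}$, with $B=d\log^2N$. This changes $\mathcal W$ by
$O(1/\log N)$. Let $\Phi$ be the result composed with a fixed smooth step function,
equal to $0$ below $0.6w$ and to $1$ above $0.9w$. By the chain rule, the absolute
values of the $k$-th partial derivatives of $\Phi$ sum to at most $CB^{k-1}$, for
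$k=1,2,3$.

Write $\tilde X=\sum_iY_i$, with independent centred summands satisfying
$\|Y_i\|_\infty\le L/\sqrt{dN'}$. Differentiate $\E\Phi(Z_s)$ along
$Z_s=\sqrt s\,\tilde X+\sqrt{1-s}\,G$, with $G$ independent of $\tilde X$. Integrate
by parts in $G$. Expand the term containing $Y_i$ about $Z_s-\sqrt s\,Y_i$, which is
independent of $Y_i$, and then restore $Y_i$ in the resulting Hessian. The
second-order terms cancel up to the error in \eqref{eq:cov}, and the remainders
involve third derivatives. We obtain
\[
|\E\Phi(\tilde X)-\E\Phi(G)|\le C\frac{BN^{-\eta/4}}d+CNB^2\frac{L^3}{(dN)^{3/2}}
=O\big(N^{-\eta/4}\log^2N+\epsilon\log^7N\big)\to0 .
\]
Thus $\mathcal W(X)\ge w/2$ w.h.p.

\emph{Step 3: descent in the well.} Let $x\in A_0$ attain $\mathcal W(X)$. We claim
that w.h.p.
\begin{equation}\label{eq:barrier}
F(y)<F(x)\qquad\text{for all }y\in\Sigma\text{ with }7r/4\le|y-x|\le9r/4 .
\end{equation}
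For $y\in\mathcal T$, use \eqref{eq:F}, the bound $\Delta(x)\le\Delta(y)+o(\epsilon)$,
and the nearest net point; $X$ is $O(N)$-Lipschitz. For $y\notin\mathcal T$, use
$\Delta(y)-\Delta(x)\ge\epsilon(\log N-1)$ and the bound $\sup|X|\le\sqrt{\log N}$,
which holds w.h.p.

Start from a configuration that attains $F(x)$. Flip single spins for as long as
this increases $|M|$. The direction $y=M/|M|$ satisfies throughout
\[
\sqrt{2/\pi}+o(1)\ge F(y)\ge\frac{|M|}{N'\sqrt p}\ge F(x)=\sqrt{2/\pi}-o(1).
\]
This gives the stated value of $|M|$. As $\|M\|_\infty\le(1+o(1))n$ w.h.p., it also
gives $y\in\Sigma$. Initially $M\cdot x=N'\sqrt p\,F(x)$, so $|y-x|=o(1)$. Each flip
moves $y$ by $O(\sqrt d/|M|)=O(n^{-1/2})$. By \eqref{eq:barrier}, $y$ cannot cross
the annulus. The process therefore stops with $|y-x|\le2r$, and then
$\hat b\cdot y\ge4r-2r-o(1)\ge r$.
\end{proof}

\subsection{Error-free states for $\gamma+\delta>1$}

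\begin{proof}[Proof of Theorem~\ref{thm:free}]
The upper bound is Lemma~\ref{lem:compat}(i). If $\delta\le\gamma$, the hypotheses
imply $\delta<3\gamma-1$, and Sec.~\ref{sec:below} applies. If $\delta>\gamma$, they
imply $\gamma+\delta>1$, which we now assume.

Select the first $K=o(P)$ patterns and condition on them. The other $d=P-K$ patterns
are free; from now on $\xi_i$, $M$ and $m$ have only the free coordinates. The
selected supports cover at most $2Kn\le2n+2/p$ sites. This is smaller than $P$ by a
power of $N$. Enlarge their union to a set $S$ of $\lfloor P/\log^3N\rfloor$ sites,
and extend the values $\tau_i$ of Lemma~\ref{lem:compat}(ii) to $S$. Neither choice
uses the free patterns. Clamp the spins in $S$ to $\tau$ and put
$b=\sum_{i\in S}\tau_i\xi_i$.

The $b_\nu$ are independent, and their variance $|S|p$ grows like a power of $N$.
By the central limit theorem, the law of large numbers and Chernoff's bound, w.h.p.
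\[
|b|^2=(1+o(1))|S|pd,\qquad\|b\|_1=\big(\sqrt{2/\pi}+o(1)\big)\sqrt d\,|b|,\qquad
|b_\nu|\le|S\cap S_\nu|\le2|S|p\ \text{ for all free }\nu .
\]
The rows outside $S$ are independent of $b$, so Lemma~\ref{lem:rem} applies to them.
Take the first configuration, in a fixed order, that satisfies its conclusion. The
selected patterns vanish outside $S$, so \eqref{eq:stable} holds at every site
outside $S$. It remains to check the clamped sites.

Condition on the rows outside $S$. For each $\nu$, condition also on the numbers of
sites $i\in S$ with $\tau_i\xi_i^\nu=1$ and with $\tau_i\xi_i^\nu=-1$. This fixes
$b$ and $m=M/n$. The positions of those entries within $S$ remain uniform, and
independent for different $\nu$. For a given $i\in S$, the sum $\tau_i\xi_i\cdot m$
therefore has independent terms. They are bounded by $2$, and their total variance
is at most $2p|m|^2\le2$. The mean of the sum is
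\[
\frac{b\cdot m}{|S|}\ge\frac{r|b||m|}{|S|}
=\big(\sqrt{2/\pi}+o(1)\big)\,r\sqrt{\frac d{|S|}}\ge\frac r2\log^{3/2}N .
\]
By Bernstein's inequality, $\tau_i\xi_i\cdot m\ge1$ except with probability
$\exp(-\eta\log^{3/2}N)$. So w.h.p.\ this holds for all $i\in S$.

W.h.p.\ every site lies in at most $2\lambda=o(n)$ free patterns. The free patterns
thus contribute at least $n-2\lambda>0$ to \eqref{eq:stable} at each site of $S$.
The selected patterns contribute non-negative terms. The state is stable, and
$K^*\ge K$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have located the region of dilution and load in which a stable state can recall
a pattern exactly. Table~\ref{tab:summary} places the results in the three regimes
of \cite{BA}. Each regime contains both a part where errors are forced and a part
where they can be avoided.

\begin{table}[h]
\centering
\begin{tabular}{llll}
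\toprule
Regime & Error-free states exist & Errors are forced & Least error fraction when forced\\
\midrule
$\delta<\gamma$ & $\delta<3\gamma-1$ & $\delta>3\gamma-1$ & $(1+o(1))\lambda^2/8$\\
$\delta=\gamma$ & $\gamma>1/2$ & $\gamma<1/2$ & bounded away from $0$\\
$\delta>\gamma$ & $\delta>1-\gamma$, $3\delta\ne1+2\gamma$ & $\delta<1-\gamma$ & $1/2+o(1)$\\
\bottomrule
\end{tabular}
\caption{Phase diagram of error-free recall in stable states, for $0<\gamma,\delta<1$.}
\label{tab:summary}
\end{table}

Both edges of the wedge come from comparing constraints with degrees of freedom. A
pattern has of order $n\min(1,\lambda^2)$ sites at which it can be outvoted. The
other patterns supply $P$ overlaps that can be adjusted in its favour. Errors are
forced when the first number is much larger than the second. At small $\lambda$ the
number of exposed sites grows quadratically with the load and overtakes $P$, at the
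2-SAT threshold. It then saturates at $n$, and $P$ overtakes it in turn.

Our results concern the existence of stable states. We do not claim that the dynamics
reaches the error-free ones from a cue. Indeed, above the wedge the last proof
freezes any word prescribed in advance on $P/\log^3N$ sites, so those states owe
their stability to the roughness of the landscape.

Two sets of exponents remain open. One is the upper edge $\delta=1-\gamma$ with
$\gamma\le1/2$. The other is the part of the line $3\delta=1+2\gamma$ above the
wedge, where the terms $\Delta$ and $\epsilon X$ in \eqref{eq:F} have the same
order. We expect Theorem~\ref{thm:free} to hold on that line too, but have not
proved it.

\end{document}
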